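# Beyond Haar: Optimal Orthonormal Bases for Maximum-Error Synopses of Piecewise-Constant Data

Claude

*Autonomous unpublished manuscript*

Garofalakis and Gibbons asked whether some basis suits maximum-error synopses, and relative error in particular, better than the Haar basis. We answer this question for orthonormal bases and piecewise-constant data, measuring size by the number of coefficients. Consider vectors in $[0,1]^N$ with at most $K$ jumps, where $N/K$ exceeds an absolute constant, and a maximum absolute error $\varepsilon\le1/8$. Haar synopses need $\Theta(K\log(N/K))$ coefficients in the worst case. We show that, when coefficient values may be chosen freely, the best orthonormal basis needs

$$\Theta\big(K\min\{\log(N/K),\ \log(1/\varepsilon)+\log\log(N/K)\}\big).$$

Our basis depends on $N$, $K$ and $\varepsilon$, but not on the data. For maximum relative error on nonnegative values of at most $R$ times the sanity bound, the upper bound holds with $R/\varepsilon$ in place of $1/\varepsilon$. It is tight when $K$ is bounded or $R$ is at most polylogarithmic in $N/K$. Finally, unbiased independent rounding cannot share in the gain. At bounded variance it needs $\Omega(K\log(N/K))$ expected coefficients in every orthonormal basis.

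General Terms: Algorithms, Theory

Additional Key Words and Phrases: Data synopses, orthonormal bases, maximum error, lower bounds

## 1. INTRODUCTION

A wavelet synopsis represents a data vector by a few terms of an orthonormal basis. Since the basis is fixed in advance, different synopses can be added, and their inner products evaluated, directly from the coefficient lists. Garofalakis and Gibbons [2004] argued that such synopses should be judged by their worst individual answer, and proposed randomized rounding of Haar coefficients to control it. Later work showed how to select the coefficients deterministically [Garofalakis and Kumar 2004] and how to optimize their values too [Guha and Harb 2005].

### 1.1 The Problem with the Haar Basis

None of these methods can make a jump cheap. A vector that drops once from 1 to 0 may have a large Haar coefficient at each of the $\log N$ levels of the error tree. Under mean-squared error the fine levels can be discarded, because they affect few cells. Under maximum error all of them must be kept.

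Garofalakis and Gibbons [2004, Section 7] asked whether other basis functions, existing or new, would serve better. A simple count suggests not. With a tree of fan-out $b$, a jump affects fewer levels but up to $b-1$ coefficients on each. One would like a separate basis vector for each position of the jump within a node, but these step vectors are far from orthogonal.

### 1.2 Our Solution: Orthogonalizing with Thinly Spread Noise

A perturbation spread over the whole domain can have large energy and still be small in every cell. We use such perturbations to make the step vectors exactly orthogonal. The narrower a node is, the larger the fan-out this allows, and the resulting tree has doubly logarithmic depth. Table I shows the outcome for one jump.

**Table I. Coefficients Needed for One Jump (Values in $[0,1]$, Error $1/8$)**

| Basis | Stored values | Coefficients |
|---|---|---|
| Haar | arbitrary | $\Theta(\log N)$ |
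| best orthonormal | unbiased and independent (standard error $1/8$) | $\Theta(\log N)$ |
| best orthonormal | subset of the true coefficients | $\Omega(\log N/\log\log N)$ |
| best orthonormal | arbitrary | $\Theta(\log\log N)$ |

To state our contributions, let $\varepsilon\le1/8$, let $N/K$ be sufficiently large, and put

$$F(N,K,\Lambda)=K\min\{\log(N/K),\ \log\Lambda+\log\log(N/K)\}.$$

1. We construct an orthonormal basis in which every vector in $[0,1]^N$ with at most $K$ jumps has a synopsis with $O(F(N,K,1/\varepsilon))$ terms and maximum absolute error $\varepsilon$. At constant error, this reduces the cost per jump exponentially.
2. We prove that every orthonormal basis needs $\Omega(F(N,K,1/\varepsilon))$ terms.
3. For relative error on values in $[0,R]$ with sanity bound 1, we obtain $O(F(N,K,R/\varepsilon))$ terms. This is optimal if $K=O(1)$ or $R\le(\log(N/K)/\varepsilon)^{O(1)}$. Thus, for fixed $K$ and $\varepsilon$, an orthonormal basis can beat Haar by a factor tending to infinity exactly when $R=N^{o(1)}$.
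4. We show that thresholding cannot achieve the exponential gain in any orthonormal basis. Unbiased, pairwise uncorrelated rounding with bounded variance needs $\Omega(K\log(N/K))$ expected terms. Retaining true coefficients needs $\Omega(\log N/\log\log N)$ terms for a single jump.

### 1.3 Outline

Section 2 fixes notation, and Section 3 constructs the basis. Section 4 proves lower bounds for arbitrary coefficient values, and Section 5 proves the stronger bounds for thresholding. Sections 6 to 8 cover earlier work, limitations and conclusions.

## 2. SYNOPSIS BASICS

### 2.1 Synopses and Error Metrics

Throughout, $N$ is a power of two and logarithms are binary. A *jump* of $d\in\mathbb R^N$ is an index $x$ with $d_x\ne d_{x-1}$. A *$B$-term synopsis* in a basis $\{u_i\}$ is a vector $\hat d=\sum_i z_iu_i$ with at most $B$ nonzero $z_i$. Its *absolute error* is $\max_x|\hat d_x-d_x|$, and its *relative error* is

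$$\max_x\frac{|\hat d_x-d_x|}{\max\{|d_x|,1\}}.$$

Here the data are scaled so that the sanity bound is 1.

Let $B_{\rm abs}(N,K,\varepsilon)$ be the least $B$ such that, in some orthonormal basis, every $d\in[0,1]^N$ with at most $K$ jumps has a $B$-term synopsis with absolute error at most $\varepsilon$. For $R\ge1$, define $B_{\rm rel}(N,K,R,\varepsilon)$ likewise, using $d\in[0,R]^N$ and relative error. Inclusion and scaling give

$$B_{\rm abs}(N,K,\varepsilon)\le B_{\rm rel}(N,K,R,\varepsilon)\le B_{\rm abs}(N,K,\varepsilon/R).\tag{1}$$

We write $E_l$ for the orthogonal projection that averages a vector over each of the $2^l$ dyadic intervals of depth $l$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 A Family of Hard Inputs

Let $k$ be a power of two and $\ell=\log(N/k)$. In the lower bounds we regard vectors as functions on $[0,k)$ that are constant on cells of length $2^{-\ell}$. The inner product is $\langle u,v\rangle=\int uv$, and basis vectors are rescaled to have unit norm. We write $u[I]$ for the average of $u$ over an interval $I$. The projection $\Pi_l=E_{\log k+l}$ averages over dyadic intervals of length $2^{-l}$ and has rank $k2^l$.

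Let $t=(t_0,\dots,t_{k-1})$, where each $t_a$ is a multiple of $2^{-\ell}$ in $[0,1)$. Define $f_t$ as the indicator of $\bigcup_a[a,a+t_a)$. It has at most $2k-1$ jumps. Its coefficients are $c_i(t)=\langle f_t,u_i\rangle$. A random $t$ is always uniformly distributed.

Let $I_{a,l}$ be the dyadic interval of length $2^{-l}$ containing $a+t_a$. It is determined by the first $l$ binary digits of $t_a$. The number $\theta_{a,l}=f_t[I_{a,l}]$ is the fractional part of $2^lt_a$. For every fixed $u$,

$$\mathbb E\sum_a u[I_{a,l}]^2=\|\Pi_lu\|^2\le\|u\|^2.\tag{2}$$

### 2.3 The Cost of Haar Synopses

A Haar detail coefficient vanishes unless its interval has a jump in its interior. Hence $O(K\log(N/K))$ terms represent $K\le N/2$ jumps exactly.

Conversely, let the $\ell$ digits of every $t_a$ alternate and end in 1. For $l<\ell$, the unnormalized coefficient of $f_t$ on $I_{a,l}$ is $\min\{\theta_{a,l},1-\theta_{a,l}\}\ge1/4$. An absolute error of $1/8$ changes it by at most $1/8$. Every Haar synopsis with that error therefore has at least $k\ell$ terms.

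## 3. AN ORTHONORMAL BASIS WITH CHEAP JUMPS

### 3.1 The General Approach

We keep the top levels of the Haar basis and group the others into *layers*, each of which receives a new basis. The layer between depths $l$ and $l+w$ is the range of $E_{l+w}-E_l$.

Put $m=2^l$ and $b=2^w$. We identify the layer with the $m\times b$ matrices whose rows sum to zero. A row corresponds to an interval of depth $l$ and lists the values on its $b$ subintervals. This identification preserves the maximum norm and orthogonality.

The following matrix will carry the noise from one row to the others.

**LEMMA 3.1.** *There is a constant $c_0\ge1$ such that, for all even $m$ and $1\le K\le m/2$, some skew-symmetric orthogonal $m\times m$ matrix $H$ has the following property. Every submatrix with at most $K$ rows and at most $K$ columns has norm at most $\rho=c_0(K/m)^{1/3}$.*

PROOF. Let $O$ be a uniformly random orthogonal matrix of order $m/2$. For fixed unit vectors $x,y$, the spherical cap bound gives $\Pr(x^TOy>\tau)\le e^{-m\tau^2/4}$.

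The unit sphere of each $K$-dimensional coordinate subspace has a $1/4$-net of size at most $9^K$. The norm of a $K\times K$ submatrix is at most twice the maximum of its bilinear form over the two corresponding nets. There are at most $(9em/2K)^{2K}$ pairs of net points in all. By a union bound, some $O$ has all its $K\times K$ submatrices of norm at most a constant times $\sqrt{(K/m)\log(m/K)}$. This is at most $c_0(K/m)^{1/3}$ for a suitable $c_0$. Now take

$$H=\begin{pmatrix}0&O\\-O^T&0\end{pmatrix}.\qquad\square$$

### 3.2 Orthogonalizing the Steps of One Layer

For $1\le\tau<b$, let $p_\tau\in\mathbb R^b$ equal $1-\tau/b$ in its first $\tau$ coordinates and $-\tau/b$ in the rest. Let $P$ be the $(b-1)\times b$ matrix with these rows.

Every zero-sum row vector $y=(y_0,\dots,y_{b-1})$ equals $xP$ for a unique $x$, namely $x_\tau=y_{\tau-1}-y_\tau$. In particular, $\|x\|_2\le2\|y\|_2$. Also $\|P\|\le\|P\|_F\le b/2$. We may therefore define

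$$G=PP^T,\qquad Q=(b^2G^{-1}-I)^{1/2}P.$$

The rows of $Q$ sum to zero. We have $QQ^T=b^2I-G$, so $\|Q\|\le b$. The matrix $QP^T$ is a function of $G$, so it is symmetric.

For an $m\times(b-1)$ coefficient matrix $X$, set

$$\Phi(X)=XP+HXQ.$$

The first term is the intended combination of steps, and the second is the noise.

**LEMMA 3.2.** *The images under $\Phi$ of the $m(b-1)$ matrix units form an orthogonal basis of the layer.*

PROOF. Since $H$ is orthogonal,

$$\|\Phi(X)\|_F^2=\operatorname{tr}\big(X(PP^T+QQ^T)X^T\big)+2\operatorname{tr}\big(H\cdot XQP^TX^T\big).$$

The first term is $b^2\|X\|_F^2$. The second vanishes because $H$ is skew-symmetric and $XQP^TX^T$ is symmetric. Thus $\Phi/b$ is an isometry into the layer, which has dimension $m(b-1)$. □

### 3.3 Selecting the Coefficient Values

The noise from different jumps may add up in some rows. Lemma 3.1 ensures that such rows are so few that we can afford to repair them completely. The repairs create further, smaller noise, and we repeat.

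**LEMMA 3.3.** *Suppose $8\rho b^{3/2}\le\eta\le1$. Let $d\in[0,1]^N$ have at most $K$ jumps, and let $A$ be its projection on the layer. Then some $X$ with at most $3K$ nonzero entries makes every entry of $\Phi(X)-A$ at most $\eta$ in absolute value.*

PROOF. Write $A=X_0P$. The entries of $X_0$ are differences between averages of $d$ over adjacent subintervals, so they lie in $[-1,1]$. Each jump accounts for at most two nonzero entries, both in one row. Hence $X_0$ has at most $2K$ nonzero entries.

We construct $X_1,X_2,\dots$ while maintaining the following invariant, which holds for $r=0$:

$$X_r\text{ has at most }K\text{ nonzero rows, and }\|X_r\|_F\le4^{-r}\sqrt{2K}.$$

Let $Z_r=HX_rQ$. By Lemma 3.1, any set of at most $K$ rows of $Z_r$ has Frobenius norm at most $\rho b\|X_r\|_F$. Let $T_r$ be the set of rows of $Z_r$ whose Euclidean norm exceeds $\eta2^{-r-1}$. Then

$$\min\{|T_r|,K\}\,\eta^24^{-r-1}\le(\rho b)^2\,16^{-r}\,2K\le\frac{\eta^2\,16^{-r}K}{32b}.$$

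The minimum is thus at most $4^{-r}K/(8b)<K$, and so $|T_r|\le4^{-r}K/(8b)$.

Define $X_{r+1}$ by requiring $X_{r+1}P$ to equal $-Z_r$ on the rows in $T_r$ and zero elsewhere. Since $\rho b\le1/8$,

$$\|X_{r+1}\|_F\le2\rho b\|X_r\|_F\le\|X_r\|_F/4,$$

and the invariant is preserved. Eventually $T_r$ is empty, and all later matrices vanish.

The sum $X=\sum_rX_r$ has at most $2K+b\sum_r|T_r|\le3K$ nonzero entries. Moreover,

$$\Phi(X)-A=\sum_{r\ge0}(Z_r+X_{r+1}P).$$

The $r$th summand is $Z_r$ with the rows in $T_r$ erased. Its entries are at most $\eta2^{-r-1}$ in absolute value, and the lemma follows. □

### 3.4 Assembling the Layers

**THEOREM 3.4.** *For $1\le K\le N/8$ and $0<\varepsilon\le1/8$, we have $B_{\rm abs}(N,K,\varepsilon)=O(F(N,K,1/\varepsilon))$.*

PROOF. Round $K$ up to a power of two. Let $n=\log(N/K)$ and $h_0=\lceil6\log(80c_0/\varepsilon)\rceil$. If $h_0\ge n$, the Haar basis suffices.

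Otherwise, keep the Haar basis on the range of $E_{\log K+h_0}$. The projection of $d$ on this range needs at most $K(1+h_0)$ terms. Define

$$h_{r+1}=\min\{n,\ h_r+\lfloor h_r/9\rfloor\},$$

stopping when $n$ is reached. On the layer between depths $\log K+h_r$ and $\log K+h_{r+1}$, use the normalized basis of Lemma 3.2. The layers are mutually orthogonal, so the result is an orthonormal basis of $\mathbb R^N$.

Layer $r$ has $m=K2^{h_r}$ and $b\le2^{h_r/9}$. Hence $\rho b^{3/2}\le c_02^{-h_r/6}$, and Lemma 3.3 applies with $\eta_r=8c_02^{-h_r/6}$. The total error is at most

$$\sum_r\eta_r\le80c_02^{-h_0/6}\le\varepsilon.$$

Except at the last step, $h_{r+1}\ge(19/18)h_r$. There are therefore $O(\log n)$ layers, each using at most $3K$ terms. □

The theorem also gives a guarantee for data that are not piecewise constant.

**COROLLARY 3.5.** *Let $K,\varepsilon$ be as above and $R\ge1$. One orthonormal basis has the following property for all $d\in[0,R]^N$. If some histogram with $K+1$ buckets approximates $d$ with relative error $e$, then $d$ has a synopsis with $O(F(N,K,R/\varepsilon))$ terms and relative error at most $e+\varepsilon$.*

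PROOF. Clip the histogram to $[0,R]$, which does not increase its error. Then approximate it to absolute error $\varepsilon$ by a scaled application of Theorem 3.4. □

3.4.1 *An Explicit Variant.* In Lemma 3.1, take $O$ to be a normalized Walsh–Hadamard matrix. Its $K\times K$ submatrices have norm at most $K\sqrt{2/m}$, which is at most $\sqrt2(K/m)^{1/3}$ when $m\ge K^4$. Increasing $h_0$ by $3\log K$ therefore gives an explicit basis with $O(K(\log(K/\varepsilon)+\log\log N))$ terms.

## 4. LOWER BOUNDS FOR EVERY ORTHONORMAL BASIS

Fix an arbitrary orthonormal basis $\{u_i\}$, and use the notation of Section 2.2. We treat the domain size, the accuracy and the sanity bound in turn.

### 4.1 The Dependence on the Domain Size

We will turn a small synopsis into a short message about $t$. The next lemma limits how short the message can be. We write $\operatorname{Ent}$ for Shannon entropy.

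**LEMMA 4.1.** *Let $1\le j\le\ell-4$, and let $Y$ be a discrete random variable. Suppose that, for all $a$ and $0\le l<j$, an estimate $\hat\theta_{a,l}$ is determined by $Y$ and the first $l$ digits of $t_a$. If the average over $(a,l)$ of $\Pr(|\hat\theta_{a,l}-\theta_{a,l}|>3/16)$ is at most $1/16$, then $\operatorname{Ent}(Y)\ge kj/100$.*

PROOF. Digit $l+1$ of $t_a$ is 1 exactly when $\theta_{a,l}\ge1/2$. Guess that it is 1 when $\hat\theta_{a,l}\ge1/2$. A wrong guess requires either an inaccurate estimate or $\theta_{a,l}\in[5/16,11/16)$. The latter has probability $3/8$, so the average error probability is at most $7/16$.

The binary entropy of $7/16$ is less than $0.99$. By the chain rule, Fano's inequality and concavity, the $kj$ digits have conditional entropy at most $0.99kj$ given $Y$. Their unconditional entropy is $kj$. □

We also use Sudakov's inequality [Vershynin 2018, Section 7.4]. Let $\mathcal T$ be a finite subset of a Euclidean space, let $\gamma$ be a standard Gaussian vector, and let $\omega=\mathbb E\max_{v\in\mathcal T}\langle\gamma,v\rangle$. The inequality says that $\mathcal T$ can be covered by $2^{O(\omega^2/r^2)}$ balls of radius $r$, for every $r>0$.

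**THEOREM 4.2.** *Let $\ell$ exceed a sufficiently large absolute constant. If every $f_t$ has a $B$-term synopsis with absolute error at most $1/8$, then $B=\Omega(k\log\ell)$.*

PROOF. We may assume $B\le k\log\ell$. Write the synopsis of $f_t$ as $g_t=\sum_iz_iu_i$. Then $\sum_iz_i^2=\|g_t\|^2\le2k$.

Let $\mathcal J$ be the set of powers of two in $[\sqrt\ell,\ell/2]$. Thus $|\mathcal J|=\Theta(\log\ell)$, and $B\le k2^s$ for all $s\in\mathcal J$. Define the *class* of $u_i$ as the least $s\in\mathcal J$ with $\|\Pi_su_i\|^2\ge2^{-6s}$, or $\infty$ if there is none. Since $\sum_i\|\Pi_su_i\|^2=k2^s$, class $s$ has at most $D_s=k2^{7s}$ members. Let $B_s$ be the number of class-$s$ terms in $g_t$.

We will show that, for every $j\in\mathcal J$,

$$\sum_{s\in\mathcal J,\,s\le j}s\,\mathbb EB_s=\Omega(kj).\tag{3}$$

To deduce the theorem, divide (3) by $j$ and sum over $j$. Since $\sum_{j\in\mathcal J,\,j\ge s}s/j\le2$, this gives $2B=\Omega(k|\mathcal J|)$.

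Fix $j$. We prove (3) by describing the local averages of $g_t$ with a message in two parts.

*Terms of class greater than $j$.* Let $g_t^>$ be their sum, and let $\mathcal T=\{\Pi_jg_t^>\}_t$. Put $\gamma_i=\langle\gamma,\Pi_ju_i\rangle$. Summing over all basis vectors of class greater than $j$,

$$\mathbb E\sum_i\gamma_i^4=3\sum_i\|\Pi_ju_i\|^4\le3\cdot2^{-6j}\cdot k2^j.$$

For every $t$, Hölder's inequality gives $\langle\gamma,\Pi_jg_t^>\rangle\le\sqrt{2k}\,B^{1/4}(\sum_i\gamma_i^4)^{1/4}$. By Jensen's inequality and $B\le k2^j$,

$$\omega\le\sqrt{2k}\,(3k^22^{-4j})^{1/4}\le2k2^{-j}.$$

So $2^{O(k)}$ balls of radius $\sqrt k\,2^{-j}$ cover $\mathcal T$. The first part of the message uses $O(k)$ bits to name the center $v$ of a ball containing $\Pi_jg_t^>$. For $l<j$, the error $e=v-\Pi_jg_t^>$ satisfies

$$\sum_ae[I_{a,l}]^2\le2^l\|e\|^2\le k2^{-j}.\tag{4}$$

*Terms of class $s\le j$.* Round each such $z_i$, independently and without bias, to an adjacent multiple $\tilde z_i$ of $2^{-4s}$. Zero coefficients stay zero. Let $e'=\sum(\tilde z_i-z_i)u_i$, summed over these classes. Given $t$, the cross terms in $e'[I_{a,l}]^2$ have mean zero. Using (2),

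$$\mathbb E\sum_ae'[I_{a,l}]^2\le\sum_{s\le j}2^{-8s}D_s\le2k\,2^{-\sqrt\ell}.\tag{5}$$

The second part of the message lists, for each class $s\le j$, the integer vector $(2^{4s}\tilde z_i)_i$. This vector has dimension at most $D_s$. The sum of its absolute values is at most $2^{4s}\sqrt{2kB}+B\le D_s$. At most $2^\beta\binom{D_s}{\beta}^2$ such vectors have exactly $\beta$ nonzero entries, and for $\beta\ge1$,

$$\log\binom{D_s}{\beta}\le7s\beta+\beta\log\frac{\mathrm e\,k}{\beta}\le7s\beta+2k.$$

Sending $\beta\le B_s$ in unary and then the index of the vector takes $O(sB_s+k)$ bits. The complete message $Y$ therefore satisfies

$$\operatorname{Ent}(Y)=O\Big(k|\mathcal J|+\sum_{s\le j}s\,\mathbb EB_s\Big).$$

*Decoding.* For $l<j$, let $\hat\theta_{a,l}=(v+\sum\tilde z_iu_i)[I_{a,l}]$. Since $\Pi_j$ preserves averages over $I_{a,l}$,

$$|\hat\theta_{a,l}-\theta_{a,l}|\le1/8+|e[I_{a,l}]|+|e'[I_{a,l}]|.$$

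By (4), (5) and Markov's inequality, Lemma 4.1 applies when $\ell$ is large. Hence $\operatorname{Ent}(Y)\ge kj/100$. Since $|\mathcal J|=O(\log\ell)$ and $j\ge\sqrt\ell$, this proves (3). □

The proof extends to any basis with condition number at most a fixed $\kappa$, with constants depending on $\kappa$. Scale the map $z\mapsto\sum z_iu_i$ to have norm 1. Then $\|u_i\|\le1$, $\sum_i\|\Pi_su_i\|^2\le k2^s$ and $\sum_iz_i^2\le2\kappa^2k$. No other property of the basis was used.

### 4.2 The Dependence on the Accuracy

Call $\delta$ a *scale* if $\delta\in\{2^{-3},\dots,2^{-\ell}\}$. Define the windows

$$W_a^+=[a+t_a,\ a+t_a+\delta),\qquad W_a^-=[a+t_a-\delta,\ a+t_a),$$

replacing $W_a^\pm$ by the empty set if $t_a\pm\delta\notin[0,1)$. Let

$$w_i(t,\delta)=\sum_{a,\pm}\langle u_i,\mathbf 1_{W_a^\pm}\rangle^2.$$

The next lemma says that one basis vector can serve only a bounded number of scales, while every scale must be served. We use it again in Section 5.

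**LEMMA 4.3.** *(a) For all $i$ and $t$, we have $\sum_\delta w_i(t,\delta)/\delta\le6$.*

*(b) For every scale $\delta$ and every choice of index sets $T=T(t,\delta)$,*

$$\frac k3\le\frac1\delta\,\mathbb E\Big[\sum_{i\in T}w_i(t,\delta)+16\sum_{i\notin T}c_i(t)^2\Big].$$

PROOF. (a) Consider the unit vectors $\delta^{-1/2}\mathbf 1_{W_a^\pm}$ of all nonempty windows. They are orthogonal unless $a$ and the sign agree. In that case, scales $2^{-p}$ and $2^{-p'}$ give inner product $2^{-|p-p'|/2}$. The Gram matrix has row sums below 6, so its norm is below 6. This proves (a).

(b) Obtain $t'$ from $t$ by changing the coordinates independently. Each moves by $+\delta$ with probability $1/4$ and by $-\delta$ with probability $1/4$, and moves out of $[0,1)$ are cancelled. The transition matrix is symmetric, so $(t,t')$ and $(t',t)$ have the same distribution.

Let $\Delta_i=c_i(t')-c_i(t)$. By Parseval's identity,

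$$\mathbb E\sum_i\Delta_i^2=k\delta(1-\delta)/2\ge7k\delta/16.$$

By symmetry, at least half of this expectation comes from terms with $|c_i(t')|\le|c_i(t)|$. For those terms, $\Delta_i^2\le4c_i(t)^2$. Thus

$$\frac{7k\delta}{32}\le\mathbb E\Big[\sum_{i\in T}\Delta_i^2+4\sum_{i\notin T}c_i(t)^2\Big].\tag{6}$$

Given $t$, the mean of $f_{t'}-f_t$ is $\mu=\frac14\sum_a(\mathbf 1_{W_a^+}-\mathbf 1_{W_a^-})$, and $\|\mu\|^2\le k\delta/8$. Independence of the moves gives

$$\mathbb E[\Delta_i^2\mid t]\le\langle u_i,\mu\rangle^2+w_i(t,\delta)/4.$$

The terms $\langle u_i,\mu\rangle^2$ sum to at most $k\delta/8$. Substituting in (6) and multiplying by $4/\delta$ proves (b), even with $3k/8$ on the left. □

**THEOREM 4.4.** *If every $f_t$ has a $B$-term synopsis with absolute error at most $\varepsilon$, then*

$$B\ge\frac k{36}\big(\min\{\ell,\,2\log(1/\varepsilon)\}-10\big).$$

PROOF. Let $T$ be the set of indices used for $f_t$. Then $\sum_{i\notin T}c_i(t)^2\le k\varepsilon^2$. For each scale $\delta\ge96\varepsilon^2$, Lemma 4.3(b) gives $\mathbb E\sum_{i\in T}w_i/\delta\ge k/6$. There are at least $\min\{\ell,2\log(1/\varepsilon)\}-10$ such scales. By Lemma 4.3(a), their contributions total at most $6B$. □

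### 4.3 The Dependence on the Sanity Bound

Under relative error, a synopsis may be very inaccurate in absolute terms where the data are large. Theorem 4.4 therefore gives no dependence on $R$. We exploit the accuracy on the zero values instead.

**THEOREM 4.5.** *Let $R\ge1$, $0<\varepsilon\le1/8$ and $\Lambda=R/\varepsilon$. If every vector in $\{0,R\}^N$ with at most one jump has a $B$-term synopsis with relative error at most $\varepsilon$, then*

$$B\ge\frac1{64}\Big(\min\{\log N,\ \tfrac14\log\Lambda\}-2\Big).$$

PROOF. Take $k=1$. Let $Rg_t$ and $Rh_t$ be the synopses of $Rf_t$ and $R(1-f_t)$. Each of $g_t,h_t$ is within $1/8$ of its target where the target is 1, and within $1/\Lambda$ where it is 0.

Let $m$ be a power of two with $4m\le N$ and $64m^4<\Lambda$. Cut $[0,1)$ into $m$ equal intervals. In the $a$th interval, choose a grid point $\sigma_a$ from the first quarter and a grid point $\tau_a$ from the last quarter, all uniformly and independently. Form the $m\times m$ matrix $M_{aa'}=\langle h_{\sigma_a},g_{\tau_{a'}}\rangle$.

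All entries have absolute value at most 2. If $a'<a$, the two targets have disjoint supports, so $|M_{aa'}|\le2/\Lambda$. On the diagonal,

$$M_{aa}\ge\frac{(7/8)^2}{2m}-\frac2\Lambda\ge\frac1{4m}.$$

The upper triangular part $M'$ of $M$ thus satisfies $\det M'\ge(4m)^{-m}$, $\|M'\|\le2m$ and $\|M-M'\|\le2m/\Lambda$. If $M$ had rank at most $m/2$, at least $m/2$ singular values of $M'$ would be at most $2m/\Lambda$. This would give

$$\det M'\le(2m)^m\Lambda^{-m/2}<(4m)^{-m}.$$

Hence $M$ has rank greater than $m/2$.

By Parseval's identity, the rank is at most the number of basis vectors used both by some $h_{\sigma_a}$ and by some $g_{\tau_{a'}}$. Let $p_i$ be the probability that $g_t$ or $h_t$ uses $u_i$, for uniform $t$. Then $\sum_ip_i\le2B$. The two events for $u_i$ are independent, and each has probability at most $4mp_i$. Therefore

$$\frac12\le\sum_i\min\{1/m,\ 16mp_i^2\}.$$

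Summed over all powers of two $m$, the $i$th term is at most $16p_i$, as one sees by splitting at $m=1/(4p_i)$. So there are at most $64B$ admissible values of $m$. Their number is at least $\min\{\log N,\frac14\log\Lambda\}-2$. □

### 4.4 Summary of the Bounds

**THEOREM 4.6.** *Let $K\ge1$, let $N/K$ exceed a sufficiently large absolute constant, and let $0<\varepsilon\le1/8$ and $R\ge1$. Then*

$$B_{\rm abs}(N,K,\varepsilon)=\Theta(F(N,K,1/\varepsilon)).$$

*Moreover, $B_{\rm rel}(N,K,R,\varepsilon)$ is $O(F(N,K,R/\varepsilon))$ and*

$$\Omega\big(F(N,K,1/\varepsilon)+\min\{\log N,\log(R/\varepsilon)\}\big).$$

*These two bounds match if $K=O(1)$ or $R\le(\log(N/K)/\varepsilon)^{O(1)}$.*

PROOF. The upper bounds follow from Theorem 3.4 and (1). For the lower bounds, let $k$ be the largest power of two with $2k-1\le K$, so that $K/4<k\le K$. Theorems 4.2 and 4.4 give

$$B_{\rm abs}=\Omega\big(k\log\ell+k\min\{\ell,\log(1/\varepsilon)\}\big).$$

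Now apply (1) and Theorem 4.5. The additive constants in Theorems 4.4 and 4.5 are absorbed by the bound of Theorem 4.2. □

## 5. THE LIMITS OF COEFFICIENT THRESHOLDING

The values selected in Lemma 3.3 are not the coefficients of the data. We now show that this freedom is necessary.

### 5.1 Unbiased Rounding

Garofalakis and Gibbons replace each coefficient $c_i$ by an independent random variable $C_i$ with mean $c_i$. The next theorem allows any distributions and requires only that the variables be pairwise uncorrelated. On the inputs $f_t$, with sanity bound 1, the quantity $V$ bounds the square of their maximum normalized standard error.

**THEOREM 5.1.** *Fix an orthonormal basis and $V>0$. Suppose that for every $t$ there are pairwise uncorrelated random variables $C_i$ such that $\mathbb EC_i=c_i(t)$, the expected number of nonzero $C_i$ is at most $B$, and $\operatorname{Var}(\sum_iC_iu_i(x))\le V$ for all $x$. Then*

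$$B\ge\frac{k(\ell-2)}{72(1+64V)}.$$

PROOF. Given $t$, let $y_i=\Pr(C_i\ne0)$ and $v_i=\operatorname{Var}(C_i)$. Then $\sum_iv_iu_i(x)^2\le V$ for all $x$. Apply Lemma 4.3(b) with

$$T(t,\delta)=\{i:y_i>1/2\}\cup\{i:v_i>12V\delta\}.$$

The first set has at most $2B$ members and does not depend on $\delta$. By Lemma 4.3(a), it contributes at most $12B$ over all scales together.

For any window $W$, the Cauchy–Schwarz inequality gives

$$\sum_iv_i\langle u_i,\mathbf 1_W\rangle^2\le\delta\int_W\sum_iv_iu_i^2\le\delta^2V.$$

Hence $\sum_iv_iw_i\le2k\delta^2V$, and the second set contributes at most $k/6$ at each scale.

Finally, $c_i^2\le y_i\,\mathbb EC_i^2=y_i(v_i+c_i^2)$, again by Cauchy–Schwarz. An index outside $T$ therefore has $c_i^2\le2y_iv_i$, and it is outside $T$ only at scales $\delta\ge v_i/(12V)$. The sum of $c_i^2/\delta$ over these scales is at most $48Vy_i$. (It is zero if $v_i=0$.)

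Summing over the $\ell-2$ scales gives $k(\ell-2)/6\le12B+768VB$. □

With $k=\Theta(K)$ and $V=O(1)$, the bound is $\Omega(K\log(N/K))$. Up to a constant, this is the cost of storing the Haar transform exactly.

### 5.2 Retaining or Rescaling True Coefficients

The next theorem allows bias. The case $q=1$ covers deterministic thresholding and the low-bias scheme of Garofalakis and Gibbons. General $q$ covers every outcome of rounding $c_i$ to $0$ or $c_i/y_i$ when all nonzero probabilities $y_i$ are at least $1/q$, however the coins are correlated.

**THEOREM 5.2.** *Let $k=1$ and $q\ge1$, let $N$ be sufficiently large, and fix an orthonormal basis. Suppose every $f_t$ has a $B$-term synopsis $\sum_iz_iu_i$ with absolute error at most $1/8$ and with $|z_i|\le q|c_i(t)|$ for all $i$. Then*

$$B=\Omega\Big(\frac{\log N}{\log(q\log N)}\Big).$$

PROOF. Here $\ell=\log N$, and we may assume $1\le B\le\ell$. Let $\nu_i=\max_t|c_i(t)|$. Each interval $[0,t)$ is a disjoint union of at most $\ell$ dyadic intervals of depths $1,\dots,\ell$. Summing over all dyadic intervals $I$ of these depths,

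$$\sum_i\nu_i^2\le\ell\sum_I\sum_i\langle u_i,\mathbf 1_I\rangle^2=\ell^2.$$

Put $\alpha_{i,l}=q\nu_i\,u_i[I_{0,l}]$ and $\Gamma=4q\ell^{3/2}$. Call $t$ *good* if $\sum_{l<\ell}\sum_i\alpha_{i,l}^2\le\Gamma^2$. By (2) and Markov's inequality, $t$ is good with probability at least $15/16$.

Call $i$ *visible at depth $l$* if $|\alpha_{i,l}|\ge1/(16\ell)$. The first $l$ digits of $t$ determine the ordered list of these indices. For good $t$, the list has at most $(16\ell\Gamma)^2$ entries.

For good $t$, the message $Y$ records three items for each term of the synopsis that is visible at some depth $l<\ell$:

- the first such depth;
- its position in the list at that depth;
- the ratio $z_i/(q\nu_i)\in[-1,1]$, to accuracy $1/(16\ell\Gamma)$.

For other $t$, the message is empty. Thus $\operatorname{Ent}(Y)=O(B\log(q\ell))$.

Let $t$ be good. From $Y$ and the first $l$ digits, we can identify every term that has become visible by depth $l$. Let $\hat\theta_{0,l}$ be the sum, over these terms, of the recorded ratio times $\alpha_{i,l}$. Each identified term contributes an error of at most $1/(16\ell)$. So does each omitted term, because it is not visible at depth $l$. Therefore $|\hat\theta_{0,l}-\theta_{0,l}|\le1/8+1/16$. Lemma 4.1 now gives $\operatorname{Ent}(Y)\ge(\ell-4)/100$. □

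## 6. RELATED WORK

Garofalakis and Kumar [2004] compute optimal subsets of Haar coefficients for maximum-error metrics. Guha and Harb [2005] introduced synopses with unrestricted values and showed that they can be more accurate. Guha and Harb [2008] treat compactly supported wavelets, as well as the selection of a basis for a given input from a structured dictionary. Matias and Urieli [2005] adapt the Haar basis to weighted mean-squared error, including its relative version. The Haar+ tree of Karras and Mamoulis [2008] is a redundant structure designed to handle discontinuities better. These works optimize within specified families of representations. We know of no earlier bound for these inputs that is tight over all orthonormal bases in the maximum norm.

The closest lower bounds come from the theory of general orthonormal systems. Kashin [2001; 2002] showed that the $B$-term $L^2$ error for indicators of intervals cannot decay faster than exponentially in any such system. Theorem 4.4 is a discrete version of that phenomenon for many jumps, and its single-jump case should not be regarded as new. An $L^2$ bound cannot yield Theorem 4.2, since a constant number of Haar terms per jump achieves constant mean-squared error. Bochkarev [1974] proved a logarithmic lower bound on the absolute coefficient sums of approximate jumps in uniformly bounded systems, which is similar in spirit to Theorem 5.1.

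Several of our tools have known origins. Lemma 3.1 and the iteration in Lemma 3.3 follow the use of uncertainty principles by Lyubarskii and Vershynin [2010] to compute Kashin representations. Lemma 3.2 adapts the classical representation of a contraction as an average of two unitaries, with $H$ playing the imaginary unit. The scale-by-scale count in Theorem 4.5 is modeled on lower bounds for partial sums [Fredman 1982; Pătraşcu and Demaine 2006]. The estimate of $\sum_i\nu_i^2$ in Theorem 5.2 is the Rademacher–Menshov argument.

## 7. DISCUSSION

Our results count real coefficients in an orthonormal basis, and they do not claim a saving over histograms. The step vectors themselves form a nonorthogonal basis in which $K$ jumps cost $K+1$ terms, but its condition number grows linearly with $N$. The remark after Theorem 4.2 shows that the doubly logarithmic overhead is unavoidable at bounded condition number.

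Our basis preserves a subsequence of the Haar resolution spaces. It is not generated by translating and dilating one function, and its vectors have wide support. We have not optimized the constants or run experiments, so we claim no advantage at practical domain sizes.

Three questions remain open. We have not determined the cost of relative error when $K$ is unbounded and $R$ is large, because Theorem 4.5 gives $\log R$ rather than $K\log R$. A factor of $\log\log N$ separates Theorem 5.2, for $q=1$, from the Haar upper bound. Finally, we do not know whether unbiased synopses with correlated, unrestricted values can combine bounded variance with $O(\log\log N)$ terms per jump.

## 8. CONCLUSIONS

For bounded piecewise-constant data and a fixed maximum error of at most $1/8$, the best orthonormal basis spends $\Theta(\log\log(N/K))$ coefficients per jump, against $\Theta(\log(N/K))$ for Haar. The gain requires changing both the basis and the stored values. Free values do not achieve it in the Haar basis, and neither subset selection nor unbiased independent rounding achieves it in any orthonormal basis.
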